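# Tight bounds on the sample complexity of semidefinite relaxations of clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite relaxations are a standard tool for clustering, and because they are expensive they are often solved on a random sample of the data. It is known that a sample of size $\mathrm{poly}(1/\epsilon)$ determines both the exact optimum of a pairwise objective and the value of its basic relaxation to within $\epsilon$. For the relaxations in between, such as those with triangle inequalities or from the sum-of-squares hierarchy, Barak, Hardt, Holenstein and Steurer (2011) obtained only a constant-factor guarantee. They asked whether subsampling preserves these values to arbitrary accuracy for problems such as Max-Cut.

We show that for bounded similarities the optimal estimation error from $n$ samples is $\Theta(1/\sqrt{\log n})$. This holds for the relaxation with triangle inequalities and for sum-of-squares of every fixed degree at least 4, and the lower bound applies to all estimators. In degree 2 the error is $O(1/\sqrt n)$. Thus one step of the hierarchy raises the sample complexity from $O(1/\epsilon^2)$ to $2^{\Theta(1/\epsilon^2)}$. For sparse graphs we exhibit a constant gap, which answers the question of Barak et al. in the negative. We also prove exponential lower bounds for the standard relaxations of correlation clustering and $K$-means.

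## 1 Introduction

Let $P$ be an unknown distribution over a finite domain $Z$ of arbitrary size. Let $J\colon Z\times Z\to[-1,1]$ be a symmetric similarity function with $J(z,z)=0$. For a matrix $X$ indexed by $Z$ write
$$\langle J,X\rangle_P=\mathbb E_{z,z'\sim P}[J(z,z')X(z,z')].$$
A partition $x\in\{\pm1\}^Z$ has quality $\langle J,xx^\top\rangle_P$. A relaxation $\Pi$ replaces the matrices $xx^\top$ by a convex set $\Pi_Z$, and its value is
$$\Pi(P)=\max_{X\in\Pi_Z}\langle J,X\rangle_P .$$
Given an i.i.d. sample $S=(s_1,\dots,s_n)$ with empirical distribution $P_S$, how accurately can $\Pi(P)$ be estimated? The natural estimator solves the relaxation on the sample. We call $|\Pi(P_S)-\Pi(P)|$ its *estimation error*.

The objective above is two-cluster correlation clustering, and it includes Max-Cut. The value of a relaxation certifies that no clustering is much better than a given one. Since semidefinite programs scale poorly, such certificates are computed on subsamples [MV17]. The estimation error measures how much strength a certificate loses in the process.

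Uniform convergence does not bound this error, since the program has separate variables for every data point. Nor is the error monotone in the strength of the relaxation. A constraint that ties several points together has no effect unless all of them are sampled.

We consider three standard choices of $\Pi_Z$:

- $\mathrm{SOS}_1$, the basic relaxation [GW95], consists of all positive semidefinite (PSD) matrices with unit diagonal.
- $\mathrm{TRI}$ adds the triangle inequalities.
- $\mathrm{SOS}_k$ is the sum-of-squares (Lasserre) relaxation of degree $2k$.

With $\mathrm{OPT}$ denoting the convex hull of the matrices $xx^\top$, we have
$$\mathrm{SOS}_1\supseteq\mathrm{TRI}\supseteq\mathrm{SOS}_2\supseteq\mathrm{SOS}_3\supseteq\dots\supseteq\mathrm{OPT}.$$

### 1.1 Prior work

Both ends of this chain can be estimated from small samples. Goldreich, Goldwasser and Ron [GGR98] gave a polynomial bound for $\mathrm{OPT}$, which was improved to $O(1/\epsilon^4)$ in [AFKK03, RV07, MS08]. Bei and Wu [BW26] recently reached the optimal sample size
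$$n=\Theta(1/\epsilon^2),$$
see also Bender and Krauthgamer [BK26]. For the basic relaxation, Barak, Hardt, Holenstein and Steurer [BHHS11] showed that $\mathrm{poly}(1/\epsilon)$ samples suffice.

The work [BHHS11] is the closest to ours. It treats graphs in which all degrees are $\Theta(\Delta)$ and samples a $\mathrm{poly}(1/\epsilon)/\Delta$ fraction of the vertices. For stronger relaxations of Max-Cut and of other unique games it proves the following. If the value on the graph is $1-\gamma$, then
$$1-\gamma-\epsilon\ \le\ \text{value on the sample}\ \le\ 1-\gamma/9+\epsilon. \tag{1}$$
The same paper shows that subsampling fails for some non-unique constraint satisfaction problems and for linear programming hierarchies. It singles out as its most interesting open question whether (1) can be improved to an arbitrarily accurate approximation. The authors suspected that it cannot. We know of no earlier answer, and of no superpolynomial lower bound for these relaxations with bounded similarities.

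### 1.2 Our contribution

Our main result determines the rate of estimation at every fixed level of the hierarchy.

**Theorem 1.1.** *There is an absolute constant $c$ for which the following hold.*

1. *For every relaxation $\Pi$ (Definition 2.1), all $Z,J,P$, all $n\ge2$ and all $\delta\in(0,1)$,*
$$\Pr_{S\sim P^n}\left[|\Pi(P_S)-\Pi(P)|\ge c\left(\frac1{\sqrt{\log n}}+\sqrt{\frac{\log(2/\delta)}n}\right)\right]\le\delta .$$
2. *For $\Pi=\mathrm{SOS}_1$ the term $1/\sqrt{\log n}$ can be omitted.*
3. *Let $\Pi=\mathrm{TRI}$, or let $\Pi=\mathrm{SOS}_k$ for a fixed $k\ge2$. There is $c_\Pi>0$ such that for every sufficiently large $n$ there are $Z$ and $J$ with the following property. For every estimator $\hat v\colon Z^n\to\mathbb R$, possibly randomized, some distribution $P$ satisfies*
$$\Pr_{S\sim P^n}\left[|\hat v(S)-\Pi(P)|\ge\frac{c_\Pi}{\sqrt{\log n}}\right]\ge\frac13 .$$

Part 3 is the main contribution. The estimator there knows $Z$ and $J$ and has unlimited computing power. So the values of these tractable relaxations require $2^{\Theta(1/\epsilon^2)}$ samples, although the NP-hard optimum requires only $O(1/\epsilon^2)$. The constant $c_\Pi$ depends on $k$, and we do not optimize it. The theorem concerns the value of a relaxation, and makes no claim about the quality of rounded solutions.

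**Proof approach:** The lower bound uses the cube $\{\pm1\}^d$ with $d=\Theta(\log n)$. On the whole cube, strongly negatively correlated pairs of points force an inequality on every feasible solution. A sample contains no such pair. A bounded similarity can detect a violation of the inequality at scale $1/\sqrt d$, which gives the rate.

The main step is to construct, on the sample, a solution of arbitrarily high fixed degree that violates an inequality provable in degree 4 on the population. We reduce this to a positivity question about polynomials in two variables.

For the upper bounds, we handle the basic relaxation by minimax duality and symmetrization. The general case then follows from weak regularity and Grothendieck's inequality.

### 1.3 Applications

**Subsampling of sparse graphs:** The same loss of constraints gives a constant gap in the setting of (1). As in [BHHS11], the Max-Cut value of a graph is normalized by its number of edges $|E|$. The value on a random $q$-fraction of the vertices is normalized by $q^2|E|$.

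**Theorem 1.2.** *There are simple graphs $H_N$ with $\Theta(N^4)$ vertices and all degrees in an interval $[\Delta,4\Delta]$, where $\Delta=\Theta(N^3)$, with the following properties.*

- *The $\mathrm{TRI}$ value of Max-Cut on $H_N$ is at most $\frac{27}{28}-\frac1{448}$.*
- *For every $D>0$ there is $c_D>0$ such that the subgraph induced by a uniformly random $D/\Delta$ fraction of the vertices has expected $\mathrm{SOS}_{\lfloor c_DN\rfloor}$ value at least $\frac{27}{28}-o(1)$ as $N\to\infty$.*

The gap does not depend on $D$. This answers the question of [BHHS11] in the negative, simultaneously for $\mathrm{TRI}$ and for all levels $2\le k\le c_DN$.

**Correlation clustering and $K$-means:** The usual relaxations of these problems require the matrix to be both PSD and entrywise nonnegative [Swa04, CGW05, PW07]. For correlation clustering we show that the optimal rate is again $\Theta(1/\sqrt{\log n})$. For $K$-means in the unit ball with $K\ge3$, solving the relaxation on a sample can lose $\Omega(1/(K\log n))$. In comparison, the $K$-means cost itself converges at rate $O(K/\sqrt n)$ in every dimension [BDL08].

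### 1.4 Other related work

Subsampling of the exact optimum has also been studied for irregular graphs [BDV18] and for constraints of large arity [BCCFM26]. The rate $1/\sqrt{\log n}$ is familiar from the weak regularity lemma [FK99] and its lower bounds [LS07, CF12]. Those lower bounds do not by themselves make a parameter hard to estimate, as the example of $\mathrm{OPT}$ shows.

Our inequality on the cube combines a positivity argument in the style of Delsarte [Del73] with the sum-of-squares proof of hypercontractivity [BBHKSZ12]. Higher-degree solutions are built from incoherent Gram matrices, by different methods, in [MRX20, Kun20]. Our construction perturbs a degenerate boundary point, where sum-of-squares certificates are known to be weak [Ste96]. The idea of obtaining a random parity system as a subsample of a complete one, used for Theorem 1.2, comes from the negative results of [BHHS11] for non-unique problems.

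## 2 Preliminaries

We use the following version of the closure conditions in [BHHS11].

**Definition 2.1.** A *relaxation* $\Pi$ assigns to every nonempty finite set $V$ a nonempty compact convex set $\Pi_V$ of PSD matrices with unit diagonal. For every $X\in\Pi_V$ and every map $\phi\colon U\to V$, the matrix $X^\phi(u,u')=X(\phi(u),\phi(u'))$ must belong to $\Pi_U$.

In particular, a feasible matrix on a subset of $Z$ extends to a feasible matrix on $Z$.

The set $\mathrm{TRI}_V$ consists of the Gram matrices of unit vectors that satisfy $\|\pm v_1\pm v_2\pm v_3\|\ge1$ for every triple and all signs.

A *pseudo-expectation of degree $2k$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2k$ on $\{\pm1\}^V$. It must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}Q^2\ge0$ whenever $\deg Q\le k$. The set $(\mathrm{SOS}_k)_V$ consists of the matrices $(\tilde{\mathbb E}\,x_ux_v)_{u,v}$. Both $\mathrm{TRI}$ and $\mathrm{SOS}_k$ satisfy Definition 2.1.

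**Concentration:** Replacing one sample point changes $\Pi(P_S)$ by at most $4/n$. McDiarmid's inequality therefore gives
$$\Pr\big[|\Pi(P_S)-\mathbb E\,\Pi(P_S)|\ge t\big]\le2e^{-nt^2/8}. \tag{2}$$
Since $J$ has zero diagonal, every fixed matrix $X$ satisfies
$$\mathbb E\langle J,X\rangle_{P_S}=(1-1/n)\langle J,X\rangle_P. \tag{3}$$
Hence $\mathbb E\,\Pi(P_S)\ge\Pi(P)-1/n$. For parts 1 and 2 of Theorem 1.1 it remains to bound the *bias* $\mathbb E\,\Pi(P_S)-\Pi(P)$ from above.

**Zero-one variables:** Let $X$ be a symmetric matrix with unit diagonal on $V\cup\{*\}$. It determines, and is determined by, the matrix
$$Y(u,v)=\tfrac14\big(1-X(*,u)-X(*,v)+X(u,v)\big),\qquad u,v\in V. \tag{4}$$
If $X$ is PSD, then $Y$ is PSD with diagonal in $[0,1]$. If $X\in\mathrm{TRI}$, then $Y$ is also entrywise nonnegative.

Moreover, $X\in\mathrm{SOS}_k$ if and only if $Y(u,v)=\tilde{\mathbb E}\,y_uy_v$ for a pseudo-expectation of degree $2k$ in variables $y_u=(1-x_u)/2\in\{0,1\}$, $u\in V$. For one direction, set $x_*=1$. For the other, define $\tilde{\mathbb E}'x^A=\tilde{\mathbb E}\,x^Ax_*^{|A|}$, where $x^A=\prod_{u\in A}x_u$. This functional is nonnegative on squares because
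$$\tilde{\mathbb E}'\Big(\sum_{|A|\le k}q_Ax^A\Big)^2=\tilde{\mathbb E}\Big(\sum_{|A|\le k}q_Ax^Ax_*^{k-|A|}\Big)^2 .$$

**Known results:** Besides standard tools, we use the following two results.

**Lemma 2.2** ([BBHKSZ12]). *Let $F$ be a polynomial of degree at most 2 on $\{\pm1\}^d$ whose coefficients are indeterminates. Then $81(\mathbb E_uF(u)^2)^2-\mathbb E_uF(u)^4$ is a sum of squares of quadratic forms in the coefficients.*

**Lemma 2.3** ([Gri01, Sch08]). *For every $D>0$ there is $c>0$ such that the following holds. Draw at most $DN$ independent equations $x^A=b$, where $A$ is a uniformly random 4-element subset of $[N]$ and $b$ is a uniformly random sign. With probability $1-o(1)$ there is a pseudo-expectation of degree at least $cN$ such that $\tilde{\mathbb E}[(x^A-b)Q]=0$ for every equation and every $Q$ of degree at most $cN-4$.*

## 3 Proof of the Main Result

### 3.1 Overview of our approach

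Think of $y_u$ as the indicator of a small cluster in the cube. A solution $Y$ has a mass $p$ and Fourier weights $w_0,w_1,w_2,\dots$ that sum to $p$. The lower bound compares two facts about these numbers.

**On the population.** Every solution of degree 4 satisfies
$$\rho w_1\le22w_0+2\rho^{5/2}p\qquad\text{for all }\rho\in(0,1].$$
The proof uses pairs of points with correlation about $-\rho$.

**On the sample.** Suppose that all correlations are at least $-t$. Then there is a solution of degree $2k$ that behaves as if $p\approx t^3$, $w_1\approx t^4$ and $w_0\le C_kt^5$. These values violate the inequality when $\rho=8C_kt$ and $t$ is a small enough constant.

We prove these facts in Sections 3.2 and 3.3, and convert them into a lower bound in Section 3.4. The upper bounds are proved in Section 3.5.

### 3.2 Inequalities on the population

Let $u,v$ be independent and uniform in $\{\pm1\}^d$, and let $\chi_T(u)=\prod_{r\in T}u(r)$. For a matrix $Y$ on the cube define
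$$p=\mathbb E\,Y(u,u),\qquad w_j=\sum_{|T|=j}\mathbb E[Y(u,v)\chi_T(u)\chi_T(v)].$$
Then $\sum_jw_j=p$. If $Y$ is PSD, then every $w_j$ is nonnegative.

**Lemma 3.1.** *Let $Y$ be PSD and entrywise nonnegative, and let $\rho\in(0,1]$. Then $\sum_j(-\rho)^jw_j\ge0$. Consequently,*
$$\rho w_1\le w_0+\rho^2p\qquad\text{and}\qquad\rho w_1\le w_0+\rho^2w_2+\rho^4p. \tag{5}$$
*If $Y(u,v)=\tilde{\mathbb E}\,y_uy_v$ for a pseudo-expectation of degree 4, then also*
$$\rho w_1\le22w_0+2\rho^{5/2}p. \tag{6}$$

*Proof.* We have
$$\sum_j(-\rho)^jw_j=\mathbb E\Big[Y(u,v)\prod_{r=1}^d\big(1-\rho\,u(r)v(r)\big)\Big]\ge0 .$$
Dropping the odd terms with $j\ge3$ and using $\sum_jw_j=p$ gives (5).

For (6), let $F_u$ be the value at $u$ of the homogeneous degree-2 part of the function $u\mapsto y_u$. It is a linear form in $y$, and $w_2=\tilde{\mathbb E}\,\mathbb E_u[y_uF_u]$.

Put $\tau=\sqrt\rho$. Apply $\tilde{\mathbb E}$ to the squares $(\tau y_u-y_uF_u)^2$ and $(\tau^2y_u-F_u^2)^2$. Since $y_u^2=y_u$, we get
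$$\tilde{\mathbb E}\,y_uF_u\le\frac\tau2\tilde{\mathbb E}\,y_u+\frac1{2\tau}\tilde{\mathbb E}\,y_uF_u^2\le\frac{3\tau}4\tilde{\mathbb E}\,y_u+\frac1{4\tau^3}\tilde{\mathbb E}F_u^4 .$$
By Parseval's identity, both $\mathbb E_uF_u^2$ and $\mathbb E_uy_u^2-\mathbb E_uF_u^2$ are sums of squares of linear forms. So $(\mathbb E_uy_u^2)^2-(\mathbb E_uF_u^2)^2$ is a sum of squares of quadratic forms. Together with Lemma 2.2 this gives
$$\tilde{\mathbb E}\,\mathbb E_uF_u^4\le81\,\tilde{\mathbb E}(\mathbb E_uy_u^2)^2=81\,\tilde{\mathbb E}(\mathbb E_uy_u)^2=81w_0 .$$
Thus $\rho^2w_2\le\rho^{5/2}p+21\sqrt\rho\,w_0$. Substituting this into the second inequality of (5) proves (6). ∎

### 3.3 A solution on the sample

Write $G(u,v)=\langle u,v\rangle/d$. The constants in the next lemma depend neither on the dimension nor on the number of points.

**Lemma 3.2.** *For every $k$ there is $C_k$ such that the following holds. Let $0<t\le1/2$ satisfy $\eta:=C_kt^5\le1/2$. Let $u_1,\dots,u_m\in\{\pm1\}^d$ satisfy $G(u_i,u_j)\ge-t$ for all $i\ne j$. Then there is a pseudo-expectation of degree $2k$ on $\{0,1\}^m$ with*
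$$\tilde{\mathbb E}\,y_i=t^3+\frac\eta2,\qquad\tilde{\mathbb E}\,y_iy_j=\frac{7\eta}{24}+\Big(t^4+\frac\eta{24}\Big)G(u_i,u_j)\quad(i\ne j).$$

*Proof.* For a polynomial $R$ in two variables $\mu,\nu$, let $[\mu^i\nu^j]R$ denote its coefficients and $\|R\|$ their Euclidean norm. Let $I(R)$ be the expectation of $R$ when $a_+=\mu+\nu$ and $a_-=\mu-\nu$ are independent and uniform in $[0,1]$. Then
$$I(\mu)=\tfrac12,\quad I(\mu^2)=\tfrac7{24},\quad I(\nu^2)=\tfrac1{24},\quad I(\nu)=I(\mu\nu)=0 .$$

Consider the finitely many weights $\omega=(a_+(1-a_+))^i(a_-(1-a_-))^j$ with $i+j\le k$. Each is positive inside the unit square. So each form $R\mapsto I(\omega R^2)$ is positive definite on the finite-dimensional space of polynomials of degree at most $k$. Choose $C_k$ such that
$$C_k\,I(\omega R^2)\ge4\|R\|^2 \tag{7}$$
for all these $\omega$ and $R$.

*The construction.* Define the linear functional $\Lambda=\Lambda_0+\eta I$, where
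$$\Lambda_0(R)=(1-\eta)\,[1]R+t^3\,[\mu]R+t^4\,[\nu^2]R .$$
Let $r$ be uniform in $[d]$, and put $\sigma_i=u_i(r)$ and $f_i=\mu+\sigma_i\nu$. For a multilinear polynomial $Q$ define
$$\tilde{\mathbb E}\,Q=\mathbb E_r\,\Lambda\big(Q(f_1,\dots,f_m)\big).$$
Then $\tilde{\mathbb E}1=1$. The stated moments follow from $\mathbb E_r\sigma_i\sigma_j=G(u_i,u_j)$.

*Reduction to two variables.* Let $Q$ be multilinear of degree at most $k$. Let $\overline{Q^2}$ be the multilinear polynomial that agrees with $Q^2$ on $\{0,1\}^m$. Then
$$\overline{Q^2}(f)=\sum_{|A|\le k}\ \prod_{i\in A}f_i(1-f_i)\cdot\big(\partial_AQ(f)\big)^2, \tag{8}$$
where $\partial_A$ is the mixed derivative in the variables of $A$.

To see this, take $f\in[0,1]^m$ and let the $y_i$ be independent Bernoulli variables with means $f_i$. The left side of (8) equals $\mathbb E\,Q(y)^2$. So does the right side, by the orthogonal expansion
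$$Q(y)=\sum_A\partial_AQ(f)\prod_{i\in A}(y_i-f_i).$$
Both sides of (8) are polynomials in $f$, so they agree identically.

Fix $A$ and substitute $f_i=\mu+\sigma_i\nu$. The corresponding term of (8) becomes $\omega_rR_r^2$, where $\omega_r$ is one of the weights in (7) and $R_r$ has degree at most $k$. The constant term $q=\partial_AQ(0)$ of $R_r$ **does not depend on $r$**.

Let $L^2=\mathbb E_r\|R_r\|^2$. Then $|q|\le L$, and every coefficient of $R_r$ has mean absolute value at most $L$. By (7),
$$\eta\,\mathbb E_rI(\omega_rR_r^2)\ge4t^5L^2 .$$
It therefore suffices to show that $B:=\mathbb E_r\Lambda_0(\omega_rR_r^2)\ge-4t^5L^2$.

*Positivity.* There are four cases.

- **$A=\emptyset$.** The three relevant coefficients of $R_r^2$ are $q^2$, $\ 2q[\mu]R_r$ and $([\nu]R_r)^2+2q[\nu^2]R_r$. Hence
$$B\ge q^2/2-4t^3|q|L\ge-8t^6L^2\ge-4t^5L^2 .$$
- **$A=\{i\}$.** Here $\omega_r=f_i-f_i^2$. The three coefficients of $\omega_rR_r^2$ are $0$, $\ q^2$ and $2\sigma_iq[\nu]R_r-q^2$. Hence
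$$B\ge t^3q^2/2-2t^4|q|L\ge-2t^5L^2 .$$
- **$A=\{i,j\}$.** The three coefficients are $0$, $\ 0$ and $\sigma_i\sigma_jq^2$. Since $q$ does not depend on $r$,
$$B=t^4q^2G(u_i,u_j)\ge-t^5L^2 .$$
- **$|A|\ge3$.** Every monomial of $\omega_r$ has degree at least 3, so $B=0$.

Summing over $A$ gives $\tilde{\mathbb E}\,\overline{Q^2}\ge0$. ∎

### 3.4 The lower bound

We now turn a violated inequality into a bounded similarity function. Call a subset of the cube *$\gamma$-orthogonal* if $|G(u,v)|\le\gamma$ for all distinct $u,v$ in it.

**Lemma 3.3.** *Let $\Pi$ be a relaxation. Fix constants $\rho\in(0,1/2]$, $\ \alpha,\beta\ge0$, $\ \gamma\in(0,1)$ and $p_0,a,b\in[0,1]$ with*
$$\rho b>\alpha a+\beta p_0 .$$
*Let $X^\circ$ be the matrix on $\{\pm1\}^d\cup\{*\}$ that corresponds under (4) to*
$$Y^\circ(u,u)=p_0,\qquad Y^\circ(u,v)=a+bG(u,v)\quad(u\ne v).$$
*Suppose that for every $d$:*

- *(a) every matrix in $\Pi$ on $\{\pm1\}^d\cup\{*\}$ satisfies $\rho w_1\le\alpha w_0+\beta p$;*
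- *(b) for every $\gamma$-orthogonal set $V$, the restriction of $X^\circ$ to $V\cup\{*\}$ belongs to $\Pi$.*

*Then there is $c>0$ such that for all large $n$ there are $Z,J,P$ with*
$$\mathbb E\,\Pi(P_S)\ge\Pi(P)+c/\sqrt{\log n}.$$

*Proof.* Let $d=\lceil6\gamma^{-2}\ln n\rceil$ and $\theta=1/\sqrt d$, and put $\Phi(u,v)=\sin(\theta\langle u,v\rangle)$. This is the imaginary part of
$$\prod_{r=1}^d\big(\cos\theta+i\,u(r)v(r)\sin\theta\big).$$
Expanding the product gives $\Phi(u,v)=\sum_T\lambda_{|T|}\chi_T(u)\chi_T(v)$. Here $\lambda_j=0$ for even $j$, $\ |\lambda_j|\le d^{-3/2}$ for $j\ge3$, and
$$\lambda:=\lambda_1=\cos^{d-1}\theta\,\sin\theta\in\Big[\frac1{4\sqrt d},\frac1{\sqrt d}\Big].$$
Therefore every PSD matrix $Y$ with $p\le1$ satisfies
$$\mathbb E[\Phi Y]\le\lambda w_1+d^{-3/2}. \tag{9}$$
We also have $\mathbb E\Phi=\mathbb EG=0$ and $\mathbb E[\Phi G]=\lambda$.

*The instance.* Let $Z=\{\pm1\}^d\cup\{*\}$. Let $P$ put mass $1/2$ on $*$ and spread the rest uniformly. For distinct points of the cube set
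$$J(u,v)=\rho\Phi(u,v)-\alpha\lambda .$$
Recall that the diagonal of $J$ is zero. By symmetry, $\bar J=\mathbb E_vJ(u,v)$ does not depend on $u$. Set $J(*,u)=\beta\lambda-\bar J$. For large $n$ we have $|J|\le1$.

Substituting (4) shows that every symmetric $X$ with unit diagonal satisfies
$$\langle J,X\rangle_P=\kappa+\mathbb E[J(u,v)Y(u,v)]-\beta\lambda p,\qquad\kappa=\beta\lambda/2-\bar J/4. \tag{10}$$

*The population value.* The event $u=v$ has probability $2^{-d}$. So (9), (10) and assumption (a) give
$$\Pi(P)\le\kappa+d^{-3/2}+O(2^{-d}).$$

*The sample value.* Equation (10) also gives
$$\langle J,X^\circ\rangle_P=\kappa+\lambda(\rho b-\alpha a-\beta p_0)+O(2^{-d}).$$
By Hoeffding's inequality, the sampled points of the cube are $\gamma$-orthogonal except with probability at most $n^2e^{-\gamma^2d/2}\le1/n$. When they are, assumption (b) gives $\Pi(P_S)\ge\langle J,X^\circ\rangle_{P_S}$. The entries of $X^\circ$ are at most 9 in absolute value, so by (3),
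$$\mathbb E\,\Pi(P_S)\ge\langle J,X^\circ\rangle_P-O(1/n).$$
The bias is thus at least $\lambda(\rho b-\alpha a-\beta p_0)-O(d^{-3/2})$. Since $\lambda=\Theta(1/\sqrt{\log n})$, the claim follows. ∎

*Proof of Theorem 1.1, part 3.* We first verify the assumptions of Lemma 3.3.

For $\mathrm{SOS}_k$ with $k\ge2$, take $p_0,a,b$ from Lemma 3.2, and set
$$\gamma=t,\qquad\rho=8C_kt,\qquad\alpha=22,\qquad\beta=2\rho^{5/2}.$$
Assumption (a) is (6), and assumption (b) is Lemma 3.2. For small $t$ we have $\rho\le1/2$ and $p_0\le2t^3$, and so
$$\rho b-\alpha a-\beta p_0\ge8C_kt^5-7C_kt^5-4(8C_k)^{5/2}t^{11/2}.$$
This is positive once $t$ is small enough in terms of $k$.

For $\mathrm{TRI}$, take
$$\rho=\tfrac12,\quad\alpha=1,\quad\beta=\tfrac14,\quad p_0=\tfrac18,\quad a=\tfrac1{64},\quad b=\tfrac7{64},\quad\gamma=\tfrac17 .$$
Then $\rho b-\alpha a-\beta p_0=1/128$, and assumption (a) is (5). We have $X^\circ(*,u)=\frac34$ and $X^\circ(u,v)=\frac9{16}+\frac7{16}G(u,v)$. This is the Gram matrix of the unit vectors $(1,0)$ and $(\frac34,\frac{\sqrt7}4u/\sqrt d)$.

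The triangle inequalities read $1\pm X_{12}\pm X_{13}\pm X_{23}\ge0$ with an even number of minus signs. On a $\gamma$-orthogonal set the off-diagonal entries $X^\circ(u,v)$ lie in $[\frac12,\frac58]$. The left side is therefore at least $1-\frac32+\frac12=0$ for triples that contain $*$, and at least $1-\frac54+\frac12>0$ for the others. This proves (b).

It remains to pass from the bias to arbitrary estimators. Apply Lemma 3.3 with sample size $n^3$, and put $g=c/\sqrt{\log(n^3)}$. Draw $S'\sim P^{n^3}$. By (2),
$$\Pi(P_{S'})\ge\Pi(P)+g/2$$
with probability $1-o(1)$. Now draw $n$ independent points from $P_{S'}$. Conditioned on no index of $S'$ being drawn twice, they have law $P^n$. So the two-stage sample is within total variation distance $1/n$ of $P^n$.

Suppose that an estimator had error less than $g/4$ with probability at least $2/3$ under every distribution on $Z$. Under $P^n$ it would be below $\Pi(P)+g/4$ with probability at least $2/3$. On the two-stage sample it would be above this threshold with probability at least $2/3-o(1)$. For large $n$ this is a contradiction. ∎

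In these instances the all-ones matrix has value $\kappa$. So the relaxation is exact on the population up to $O((\log n)^{-3/2})$, and almost all of its looseness on the sample is caused by sampling.

### 3.5 The upper bounds

Let $\mathcal B$ be the unit ball of $\mathbb R^{|Z|}$. For a symmetric $A\colon Z\times Z\to\mathbb R$ with arbitrary diagonal, define
$$\mathrm{sdp}_P(A)=\max_{v\colon Z\to\mathcal B}\ \mathbb E_{z,z'\sim P}\big[A(z,z')\langle v(z),v(z')\rangle\big].$$
Raising the diagonal of a Gram matrix to 1 keeps it PSD. Hence $\mathrm{sdp}_P(J)=\mathrm{SOS}_1(P)$, and the next lemma together with (2) and (3) proves part 2 of Theorem 1.1. Its proof symmetrizes over a data-dependent class by passing to a double sample, as in [FGKLMS19].

**Lemma 3.4.** *If $|A|\le1$, then $\mathbb E\,\mathrm{sdp}_{P_S}(A)\le\mathrm{sdp}_P(A)+8/\sqrt n$.*

*Proof.* For a nonnegative measure $\pi$ on $Z$, let $\mathcal H(\pi)$ be the set of maps
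$$h(z)=\sum_{z'}A(z,z')\pi(z')c(z'),\qquad c\colon Z\to\mathcal B .$$
This set is compact and convex, and it grows with $\pi$.

Let $v$ be optimal for $P_S$. For $v'\colon Z\to\mathcal B$ define
$$\Gamma(v',h)=\sum_z\big\langle P_S(z)v(z)-P(z)v'(z),\ h(z)\big\rangle .$$
By symmetry of $A$, the value of $v$ under $P_S$ minus the value of $v'$ under $P$ equals $\Gamma(v',h)$ for
$$h(z)=\sum_{z'}A(z,z')\big(P_S(z')v(z')+P(z')v'(z')\big).$$
This $h$ belongs to $\mathcal H(P+P_S)$. Since $\Gamma$ is affine in each argument, the minimax theorem gives
$$\mathrm{sdp}_{P_S}(A)-\mathrm{sdp}_P(A)\le\min_{v'}\max_h\Gamma=\max_h\min_{v'}\Gamma\le\max_{h\in\mathcal H(P+P_S)}\big(\mathbb E_{P_S}\|h\|-\mathbb E_P\|h\|\big).$$

Let $S'$ be an independent copy of $S$, and let $\pi=P+P_S+P_{S'}$. The class $\mathcal H(\pi)$ contains $\mathcal H(P+P_S)$ and is unchanged when $s_i$ and $s_i'$ are swapped. By symmetrization, the expectation of the last maximum is at most
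$$\frac2n\,\mathbb E\max_{h\in\mathcal H(\pi)}\sum_i\varepsilon_i\|h(s_i)\|, \tag{11}$$
where the $\varepsilon_i$ are independent uniform signs.

Fix $S$ and $S'$. The functions $A_i=A(s_i,\cdot)$ have norm at most $\sqrt3$ in $L^2(\pi)$. For a standard Gaussian vector $g$ put $c_g(z)=\langle c(z),g\rangle$. Then
$$\|h(s_i)\|=\frac{\mathbb E_g|\langle A_i,c_g\rangle_\pi|}{\mathbb E|g_1|},\qquad\mathbb E_g\|c_g\|_\pi\le\sqrt3,\qquad\mathbb E|g_1|\ge\tfrac34 .$$
So the maximum in (11) is at most
$$\tfrac43\sqrt3\max_{\|w\|_\pi\le1}\sum_i\varepsilon_i|\langle A_i,w\rangle_\pi| .$$
By the contraction inequality [LT91], the last maximum has expectation at most $\mathbb E\|\sum_i\varepsilon_iA_i\|_\pi\le\sqrt{3n}$. Thus (11) is at most $8/\sqrt n$. ∎

*Proof of Theorem 1.1, part 1.* We may assume that $P$ has full support. Let $\epsilon=2/\sqrt{\log_2n}$. For a partition of $Z$, let $J'$ be the $P\times P$ average of $J$ over each pair of classes, and let $A=J-J'$.

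We use the weak regularity argument of [FK99]. Start from the trivial partition, and suppose that some sets $U,V$ satisfy
$$\big|\mathbb E_{z,z'\sim P}[A(z,z')1_U(z)1_V(z')]\big|>\epsilon .$$
Refining the partition by $U$ and $V$ increases $\mathbb E(J')^2$ by more than $\epsilon^2$. This quantity never exceeds 1. So we reach a partition with no such sets and with at most $4^{1/\epsilon^2}=\sqrt n$ classes.

Grothendieck's inequality, whose constant is less than 2 (see [AN06]), now gives $\mathrm{sdp}_P(A)\le2\cdot4\epsilon$. Since $|A|\le2$, Lemma 3.4 gives
$$\mathbb E\,\mathrm{sdp}_{P_S}(A)\le8\epsilon+16/\sqrt n .$$

Let $X\in\Pi_Z$ be optimal for $P_S$. Independently for each $z\in Z$, draw $\phi(z)$ from $P_S$ conditioned on the class of $z$. For a class with no sample points use any fixed distribution. By Definition 2.1, $\mathbb E_\phi X^\phi\in\Pi_Z$.

Off the diagonal, this matrix agrees with the matrix $\bar X$ of the corresponding block averages of $X$. The matrix $\bar X$ is constant on pairs of classes, and $J$ vanishes on the diagonal. Hence
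$$\langle J',\bar X\rangle_P=\langle J,\bar X\rangle_P\le\Pi(P).$$
We also have $\langle J',X\rangle_{P_S}=\langle J',\bar X\rangle_{P_S}$. Summing over classes $C$, we obtain
$$\Pi(P_S)=\langle J',\bar X\rangle_{P_S}+\langle A,X\rangle_{P_S}\le\Pi(P)+2\sum_C|P_S(C)-P(C)|+\mathrm{sdp}_{P_S}(A).$$
The sum over $C$ has expectation at most $\sum_C\sqrt{P(C)/n}\le n^{-1/4}$. So the bias is at most
$$\frac{16}{\sqrt{\log_2n}}+\frac2{n^{1/4}}+\frac{16}{\sqrt n}.$$
Together with (2) and (3), this proves part 1. ∎

## 4 Applications

### 4.1 Subsampling of Sparse Graphs

We now prove Theorem 1.2. An edge $\{i,j\}$ contributes $(1-X(i,j))/2$ to the relaxed cut. The construction uses the fact that four signs with product $-1$ have sum $\pm2$. Half of their sum is then a sign, which can label a single vertex.

**The graph.** A *literal* is a pair $(j,\sigma)\in[N]\times\{\pm1\}$. A *clause* is an ordered 4-tuple of literals on distinct variables. There are $T=16N(N-1)(N-2)(N-3)$ clauses. Let $\Delta=24T/N$.

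The graph $H_N$ has one vertex for each clause and $\Delta$ copies of each literal. It has two kinds of edges:

- Every clause is joined to all copies of its four literals. This gives $4\Delta T$ edges.
- Every copy of $(j,+)$ is joined to every copy of $(j,-)$. This gives $N\Delta^2=24\Delta T$ edges.

The degrees are $4\Delta$ and $13\Delta/12$, and $|E|=28\Delta T$.

**The value on the graph.** Fix a $\mathrm{TRI}$ solution. Choose one copy of each literal independently at random, and give its vector to all copies. This preserves feasibility and the expected value. So we may assume that all copies of $(j,\sigma)$ have the same vector $v_{j,\sigma}$.

Write $v_{j,\sigma}=\sigma x_j+h_j$, and let $\zeta^2=\mathbb E_j\|h_j\|^2\le1$. The edges of the second kind have average value $1-\zeta^2$.

Let $-y_C$ be the vector of the clause $C$, and put
$$\ell_C=\sum_{(j,\sigma)\in C}\sigma x_j,\qquad e_C=y_C-\ell_C/2,\qquad\xi^2=\mathbb E_C\|e_C\|^2 .$$
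The signs in a random clause are independent, so $\mathbb E\|\ell_C\|^2\le4$. Expanding $\xi^2$ therefore gives
$$\mathbb E\langle y_C,\ell_C\rangle\le2-\xi^2 .$$
Let $C^+$ and $C^-$ be two clauses that differ only in the sign of the first literal $(j,\pm)$. A triangle inequality gives
$$1\le\|y_{C^+}-y_{C^-}-v_{j,+}\|=\|e_{C^+}-e_{C^-}-h_j\| .$$
Averaging over such pairs gives $1\le2\xi+\zeta$, and so $\xi^2\ge\frac14-\frac\zeta2$. The edges of the first kind thus have average value at most
$$\frac12+\frac18\big(\mathbb E\langle y_C,\ell_C\rangle+4\zeta\big)\le\frac{23}{32}+\frac{9\zeta}{16}.$$
Since $\frac{9\zeta}{16}-6\zeta^2\le\frac1{64}$ for all $\zeta$, the total value is at most
$$\frac17\Big(6+\frac{23}{32}+\frac1{64}\Big)=\frac{27}{28}-\frac1{448}.$$

**The value on the sample.** Let $q=D/\Delta$. With probability $1-o(1)$ the sample contains $(1+o(1))qT=(1+o(1))DN/24$ clauses. Given their number, these clauses are within total variation distance $o(1)$ of independent uniform clauses.

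Now let $x_1,\dots,x_N$ be sign variables. For a sampled clause $C$, let $z_1,\dots,z_4$ be the values $\sigma x_j$ of its literals, and impose the equation $z_1z_2z_3z_4=-1$. By Lemma 2.3, with probability $1-o(1)$ these equations are satisfied by a pseudo-expectation of degree $\Omega_D(N)$.

Assign $\sigma x_j$ to each sampled copy of $(j,\sigma)$. Assign $-\ell_C/2$ to each sampled clause, where $\ell_C=z_1+z_2+z_3+z_4$. On the cube,
$$\ell_C^2-4=2(z_1z_2+z_1z_3+z_1z_4)(1+z_1z_2z_3z_4).$$
So the pseudo-expectation respects the constraint $(\ell_C/2)^2=1$. The substitution is linear, and it therefore gives a feasible $\mathrm{SOS}_{\lfloor c_DN\rfloor}$ solution on the sample for some $c_D>0$.

Every edge of the second kind has value 1. The edges from a clause to one copy of each of its literals have total value $2+\tilde{\mathbb E}\ell_C^2/4=3$. The pseudo-expectation depends only on the sampled clauses. Given these clauses, each copy of a literal is sampled with probability $(1+o(1))q$, and each pair of copies with probability $(1+o(1))q^2$. The expected relaxed cut is therefore at least
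$$(1-o(1))\,q^2(24\Delta T+3\Delta T).$$
Dividing by $q^2|E|=28q^2\Delta T$ completes the proof of Theorem 1.2. ∎

### 4.2 Correlation Clustering

For correlation clustering with any number of clusters, the standard relaxation $\mathrm{NN}$ consists of the entrywise nonnegative PSD matrices with unit diagonal [Swa04, CGW05]. It satisfies Definition 2.1.

**Corollary 4.1.** *Parts 1 and 3 of Theorem 1.1 hold for $\mathrm{NN}$.*

*Proof.* Only part 3 needs an argument. Take $d,\Phi,\lambda$ as in the proof of Lemma 3.3, with $\gamma=1/11$. Let $P$ be uniform on the cube, and let $J=\Phi/2-\lambda$ off the diagonal.

Apply (5) to a feasible matrix $X$ itself, with $p=1$ and $\rho=1/2$. It gives $w_1/2-w_0\le1/4$. By (9),
$$\mathrm{NN}(P)\le\lambda/4+O(d^{-3/2}).$$
The matrix $X^\circ=\frac1{12}+\frac{11}{12}G$ is feasible on every $\gamma$-orthogonal set, and $\langle J,X^\circ\rangle_P=3\lambda/8+O(2^{-d})$. The sample is $\gamma$-orthogonal with probability at least $1-1/n$. By (3), the bias is at least $\lambda/8-O(d^{-3/2})$. The two-stage argument of Section 3.4 extends this bound to all estimators. ∎

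### 4.3 $K$-means

Let $P$ be a finitely supported distribution on the Euclidean unit ball. The relaxation of Peng and Wei [PW07] is
$$\mathrm{KM}(P)=\min_X\ \tfrac12\,\mathbb E_{z,z'\sim P}\big[\|z-z'\|^2X(z,z')\big].$$
The minimum is over entrywise nonnegative PSD matrices on the support of $P$ with $\mathbb E_{z'}X(z,z')=1$ for every $z$ and $\mathbb E_zX(z,z)=K$. Its value is a lower bound on the optimal $K$-means cost.

**Corollary 4.2.** *Let $K\ge3$, $n\ge5K$ and $d=\lceil150K^2\ln n\rceil$. Let $P$ be uniform on $\{\pm1/\sqrt d\}^d$. With probability at least $1-1/n$,*
$$\mathrm{KM}(P_S)\le\mathrm{KM}(P)-\frac{K-2}{2d}.$$

*Proof.* A feasible matrix for $P$ has $\sum_jw_j=K$ and cost $1-w_1/d$. By Lemma 3.1 with $\rho=1$, the odd weights sum to at most $K/2$. Hence
$$\mathrm{KM}(P)\ge1-\frac K{2d}.$$

Let $\gamma=1/(5K)$. With probability at least $1-1/n$, we have $|\langle s_i,s_j\rangle|\le\gamma$ for all $i\ne j$. Since $n\ge1/\gamma$, the sample mean $m$ then satisfies $|\langle s_i,m\rangle|\le2\gamma$ and $\|m\|^2\le2\gamma$.

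Let $\Sigma$ be the covariance matrix of $P_S$, and let $v=\operatorname{tr}\Sigma\in[1-2\gamma,1]$. Define
$$X(s_i,s_j)=1+\frac{K-1}v\langle s_i-m,\ s_j-m\rangle .$$
This matrix is PSD and satisfies both linear constraints. It is nonnegative because $\langle s_i-m,s_j-m\rangle\ge-5\gamma$ and $5\gamma(K-1)\le1-2\gamma$. Since $\|\Sigma\|_F^2\ge v^2/d$, its cost is
$$v-\frac{K-1}v\|\Sigma\|_F^2\le v\Big(1-\frac{K-1}d\Big)\le1-\frac{K-1}d .$$
Comparing the two bounds proves the claim. ∎
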